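\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{Recovering the 1-Wasserstein Distance between Persistence Diagrams from Few Linear Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many linear features of two persistence diagrams are needed to recover their 1-Wasserstein distance, when the features may be random and the decoder is arbitrary. For diagrams on an $n\times n$ grid, with any number of points, we show that $\exp((\log n)^{o(1)})$ features, chosen in $O(\log n)$ adaptive rounds, determine the distance up to a factor $1+\eps$. The best published bound, even for a large constant factor, is a fixed power of $n$. Our bound also holds for optimal transport on doubling metrics, on planar and minor-free graphs, and on graphs of polylogarithmic treewidth. On all these spaces, a single round of $\exp((\log n)^{1/2+o(1)})$ features suffices. The main tool is a sampling theorem that solves a class of convex programs on trees of height $h$ by inspecting $\exp(h^{o(1)})$ nodes.
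\end{abstract}

\noindent\textbf{Keywords:} Topological Data Analysis, Persistence Diagrams, Earth Mover's Distance, Linear Sketches, Martingales

\section{Introduction}

A persistence diagram (PD) records the births and deaths of homology classes along a filtration. PDs are compared by partial optimal transport \cite{DL}, while most methods of data analysis take vectors as input. It is therefore important to know how much of the transport geometry a short vector can retain.

\paragraph{Linear Features of Persistence Diagrams.}
Persistence images \cite{Adams} and Pegoraro's persistence spheres \cite{Peg25,Peg26} are linear in the diagram: each coordinate is the sum of a test function over its points. Persistence spheres are Lipschitz for the 1-Wasserstein distance $W_1$ and have a continuous inverse. Pegoraro proposes this as a substitute for a bi-Lipschitz embedding into Hilbert space, which does not exist \cite{CB}. That obstruction concerns comparing feature vectors by a Hilbert norm. It leaves open whether a few linear features determine the value of $W_1$ through some other decoder.

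\paragraph{Sketching Optimal Transport.}
For measures on the $n\times n$ grid, this question goes back to Indyk \cite[Question 7]{McG}. Quadtrees give an $O(\log n)$-approximation from polylogarithmically many features \cite{Char,Ind04}, and they have been adapted to PDs \cite{CW}. Andoni, Do Ba, Indyk and Woodruff \cite{ADIW} obtain an $O(c)$-approximation from $n^{O(1/c)}$ features. We know of no better published trade-off, adaptive or not; see \cite{PSW} for a recent account. Approximation within $1+\eps$ is known for trees and for graphs with few cycles \cite{MS}. Adaptive sketches have been used in high dimension, with a larger approximation factor \cite{CJLW}. On the negative side, planar transport does not embed into $L_1$ with bounded distortion \cite{NS,GO}, and sketches of constant size cannot give a constant factor \cite{AKR}.

\paragraph{Main Contributions.}
We prove that $\exp((\log n)^{o(1)})$ adaptively chosen linear features determine $W_1$ up to a factor $1+\eps$ (Corollary~\ref{cor:main}). This number is eventually smaller than $\exp((\log n)^c)$ for every $c>0$, and it does not depend on how many points the diagrams have. The proof uses no Euclidean structure. It applies to every weighted graph of polylogarithmic treewidth (Theorem~\ref{teo:graph}), and hence to doubling, planar and minor-free metrics. It rests on a sampling theorem for convex programs on trees (Theorem~\ref{teo:tree}). We count features only, and make no claim about decoding time.

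\section{Preliminaries}

The letter $C$ denotes absolute constants, whose value may change between occurrences.

\subsection{Transport Norms and Persistence Diagrams}

\begin{defi}
For a finite metric space $(V,d)$, let $\F(V)$ be the space of signed measures on $V$ with total mass zero. Its transport norm is
\begin{equation}\label{eq:norm}
\|\mu\|=\min\Big\{\sum_{\{a,a'\}}|y_{aa'}| \;:\; \sum_{\{a,a'\}} y_{aa'}\frac{\delta_a-\delta_{a'}}{d(a,a')}=\mu\Big\}.
\end{equation}
\end{defi}

This is the least cost of moving $\mu^+$ to $\mu^-$. For $S\subset V$, the inclusion $\F(S)\subset\F(V)$ is isometric. For the shortest-path metric of a graph, the pairs in \eqref{eq:norm} can be restricted to edges.

A PD of resolution $n$ is a measure $\mu_D=\sum_a c_a\delta_a$, with $c_a\in\mathbb N$, supported on $X_n=\{(x,y)\in\{1,\dots,n\}^2: x<y\}$. Add to $X_n$ one point $\Delta$ representing the diagonal, and set
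\[
d((x,y),\Delta)=\tfrac{y-x}{2},\qquad d(a,a')=\min\{\|a-a'\|_\infty,\ d(a,\Delta)+d(a',\Delta)\}.
\]
With $\bar\mu_D=\sum_a c_a(\delta_a-\delta_\Delta)$, the definition of $W_1$ by partial matchings becomes
\begin{equation}\label{eq:W1}
W_1(\mu_D,\mu_{D'})=\|\bar\mu_D-\bar\mu_{D'}\|.
\end{equation}

\subsection{Feature Schemes}

\begin{defi}
A \emph{scheme of accuracy $\eps$} for $(V,d)$ is a randomized algorithm that accesses $\mu\in\F(V)$ in rounds. In each round it chooses linear functionals, called features, and receives their values at $\mu$. Its choices may depend on earlier rounds. For every $\mu$, its output must be within $\eps\|\mu\|$ of $\|\mu\|$ with probability at least $2/3$.
\end{defi}

By linearity, the features of the two diagrams in \eqref{eq:W1} can be computed separately. A median of independent runs reduces the failure probability exponentially. We use the following result of Indyk \cite{Ind06}.

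\begin{prop}\label{prop:l1}
The $\ell_1$ norm of a vector can be estimated with relative error $\theta$ and failure probability $\eta$ from $O(\theta^{-2}\log(1/\eta))$ non-adaptive random linear functionals.
\end{prop}

\subsection{Tree Decompositions}

A tree decomposition of a graph assigns a set of vertices $V_Q$, called a bag, to each node $Q$ of a tree. Every edge must lie in a bag, and the bags containing a given vertex must form a nonempty subtree. The treewidth is the least possible value of $\max_Q|V_Q|-1$.

\begin{prop}[\cite{Bod}]\label{prop:bod}
A graph with $n$ vertices and treewidth $w$ has a rooted tree decomposition with $O(\log n)$ levels, at most two children per node, and bags of size at most $3w+3$.
\end{prop}

The spread of a metric is the ratio of its largest to its smallest nonzero distance.

\begin{prop}[\cite{Tal,CLPP}]\label{prop:embed}
Let $(V,d)$ have bounded doubling dimension, or be the metric of a weighted graph that excludes a fixed minor. Suppose its size and spread are at most $n$. Then $V$ embeds into a random weighted graph $G$, of polynomial size and treewidth $(\eps^{-1}\log n)^{O(1)}$, so that $d_G\ge d$ always and $\E\, d_G\le(1+\eps)d$ for each pair.
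\end{prop}

\subsection{Two Facts from Functional Analysis}

Every finite-dimensional normed space has an \emph{Auerbach basis}, whose vectors and coordinate functionals all have norm one. By the Hahn--Banach theorem, a subspace of dimension $b$ is therefore the range of a projection of norm at most $b$.

\begin{prop}[\cite{Burk}]\label{prop:burk}
Multiplying the differences of a martingale by constants in $[-1,1]$ increases its $L_\rho$ norm by a factor of at most $\rho-1$, for every $\rho\ge2$.
\end{prop}

\section{Tree Programs}

Consider a rooted tree with levels $1,\dots,h$ and all leaves on level $h$. Write $o$ for the root, $Q^-$ for the parent of $Q$, and $R\preceq Q$ when $R$ belongs to the subtree of $Q$. Fix $p\ge2$ and set
\[
q=1+1/p,\qquad \phi(y)=(1+y^2)^{q/2}.
\]

\begin{defi}
In a \emph{tree program}, each node $Q$ has a label. The label consists of matrices $A_Q,B_Q\in\R^{k\times k}$, vectors $c_Q,g_Q\in\R^k$ and, unless $Q$ is a leaf, a strictly positive probability vector $\pi_Q$ on its children. A \emph{random path from $Q$} descends from $Q$ to a leaf according to $\pi$. Let $m(Q)$ be the probability that a random path from $o$ visits $Q$. For a field $x=(x_Q)$ of vectors in $\R^k$, with $x_{o^-}=0$, the objective is
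\begin{equation}\label{eq:F}
F(x)=\sum_Q m(Q)\Big[\sum_{i=1}^k\phi\big((A_Qx_{Q^-}+B_Qx_Q+c_Q)_i\big)+g_Q\cdot x_Q+\frac\tau2|x_Q|^2\Big],\qquad \tau\ge1 .
\end{equation}
The program has \emph{size $(N,M)$}, where $16\le N\le M$, if $N$ bounds $h$, $k$, $p$, the numbers of children and the absolute values of the entries of $A_Q,B_Q$, while $M$ bounds those of $c_Q,g_Q$.
\end{defi}

The tree, the parameters, and an arbitrary finite set containing all triples $(A_Q,B_Q,\pi_Q)$ are known in advance. The labels are not.

\begin{defi}
A \emph{local procedure} of depth $K$ and breadth $s$ runs for $K$ steps. Each node holds a record of unrestricted size, initially its name and label. In each step, every node draws $s$ new independent random paths from itself. It then replaces its record by a function of the current records of itself, its ancestors, its children and the nodes on those paths.
\end{defi}

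\subsection{Estimation Theorems}

We abbreviate $\mathsf D(N)=\exp\big(C\sqrt{\log N\log\log N}\big)$, which is $N^{o(1)}$. All proofs are in Appendix~\ref{app:proofs}.

\begin{teo}\label{teo:tree}
For tree programs of size $(N,N)$ with $\tau=1$, there is a local procedure of depth at most $p^3\mathsf D(N)$ and breadth at most $\exp(C\log^2N)$ that computes $\min F$ at the root, with additive error at most $1$ and with probability at least $0.99$. Its output can be obtained by inspecting at most $\exp(p^3\mathsf D(N))$ labels, one level at a time.
\end{teo}

\begin{teo}\label{teo:graph}
Consider a connected weighted graph with $n$ vertices and treewidth $w$, and let $0<\eps<1$. Set $D=\eps^{-3}\,\mathsf D(16+\eps^{-1}w\log n)$. The graph has schemes of accuracy $\eps$ with:
\begin{enumerate}
\item[(i)] $O(\log n)$ rounds and at most $\exp(D)$ features in total;
\item[(ii)] one round and at most $\exp(D\sqrt{\log n})$ features.
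\end{enumerate}
\end{teo}

\begin{cor}\label{cor:main}
Fix $\eps>0$. The distance $W_1$ between PDs of resolution $n$ has a scheme of accuracy $\eps$ with $O(\log n)$ rounds and $\exp((\log n)^{o(1)})$ features. It also has a scheme with one round and $\exp((\log n)^{1/2+o(1)})$ features. Both bounds hold for the transport norm of every metric in Proposition~\ref{prop:embed}.
\end{cor}

\begin{cor}\label{cor:comm}
Fix $\eps>0$. Two parties with shared randomness, each holding a PD of resolution $n$ with $n^{O(1)}$ points, can approximate $W_1$ within a factor $1+\eps$, with probability at least $2/3$, by exchanging $\exp((\log n)^{o(1)})$ bits.
\end{cor}

\begin{rmk}[Idea of the proof]
Gradient descent on \eqref{eq:F} is a local procedure, but it needs $N^{C}$ steps, and after $h$ steps it has read the whole tree. It is fast when $\tau$ is large. We lower $\tau$ by a factor $\kappa$ at a time.

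A solver for the parameter $\kappa\tau$ tells us how to continue any partial solution optimally down a subtree. We write the unknown minimizer for $\tau$ as a telescoping sum of such continuations, and replace each term by its conditional expectation given sampled labels. The resulting error is a sum of martingale differences. Averaging over $\kappa(p\log N)^{C}$ sampling depths makes it small, and all these depths reuse the same continuations. So the cost $\kappa$ is added to that of the recursive call instead of multiplying it.
\end{rmk}

\begin{rmk}[Earlier techniques]
Decomposing transport into a tree of small linear programs appears in \cite{ANOY}. Iterations are simulated by nested sampling in optimal stopping \cite{CG} and in multistage optimization \cite{ZJ}, at a cost exponential in a power of the inverse accuracy. We borrow the chain of decreasing ridge terms from \cite{LMP}, iterative refinement with Huber-type costs from \cite{AKPS}, and decorrelation by conditioning from \cite{RT}. The dyadic decomposition in Lemma~\ref{lem:mart} is that of Rademacher and Menshov. Part (ii) uses precision sampling \cite{AKO,CJLW} and randomly shifted rounding \cite{SZ}.
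\end{rmk}

\section{Conclusion}

The value of $W_1$ can be recovered from very few linear features, although no Hilbert norm reproduces it. Theorem~\ref{teo:graph} allows real signed measures, so it also covers averages of diagrams. Our features are random and differ from those of persistence spheres, and the guarantee holds with high probability for each pair of diagrams. The decoder comes from a minimax argument and is not practical. We have not determined whether polylogarithmically many adaptive features suffice.

{\small
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\bibitem{Adams} H. Adams et al. Persistence images: a stable vector representation of persistent homology. \emph{JMLR} 18, 2017.
\bibitem{AKPS} D. Adil, R. Kyng, R. Peng, S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. \emph{SODA}, 2019.
\bibitem{ADIW} A. Andoni, K. Do Ba, P. Indyk, D. Woodruff. Efficient sketches for earth-mover distance, with applications. \emph{FOCS}, 2009.
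\bibitem{AKO} A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. \emph{FOCS}, 2011.
\bibitem{AKR} A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and embedding are equivalent for norms. \emph{STOC}, 2015.
\bibitem{ANOY} A. Andoni, A. Nikolov, K. Onak, G. Yaroslavtsev. Parallel algorithms for geometric graph problems. \emph{STOC}, 2014.
\bibitem{Bod} H. Bodlaender. NC-algorithms for graphs with small treewidth. \emph{WG}, 1988.
\bibitem{Burk} D. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. \emph{Ann. Probab.} 12, 1984.
\bibitem{CB} M. Carri\`ere, U. Bauer. On the metric distortion of embedding persistence diagrams into separable Hilbert spaces. \emph{SoCG}, 2019.
\bibitem{Char} M. Charikar. Similarity estimation techniques from rounding algorithms. \emph{STOC}, 2002.
\bibitem{CW} S. Chen, Y. Wang. Approximation algorithms for 1-Wasserstein distance between persistence diagrams. arXiv:2104.07710.
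\bibitem{CJLW} X. Chen, R. Jayaram, A. Levi, E. Waingarten. New streaming algorithms for high dimensional EMD and MST. arXiv:2111.03528.
\bibitem{CG} Y. Chen, D. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.
\bibitem{CLPP} V. Cohen-Addad, H. Le, M. Pilipczuk, M. Pilipczuk. Planar and minor-free metrics embed into metrics of polylogarithmic treewidth with expected multiplicative distortion arbitrarily close to 1. \emph{FOCS}, 2023.
\bibitem{DL} V. Divol, T. Lacombe. Understanding the topology and the geometry of the space of persistence diagrams via optimal partial transport. \emph{J. Appl. Comput. Topol.} 5, 2021.
\bibitem{GO} C. Gartland, M. Ostrovskii. Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852.
\bibitem{Ind04} P. Indyk. Algorithms for dynamic geometric problems over data streams. \emph{STOC}, 2004.
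\bibitem{Ind06} P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. \emph{J. ACM} 53, 2006.
\bibitem{LMP} M. Li, G. Miller, R. Peng. Iterative row sampling. \emph{FOCS}, 2013.
\bibitem{McG} A. McGregor (ed.). Open problems in data streams and related topics. IITK Workshop on Algorithms for Data Streams, 2006.
\bibitem{MS} A. McGregor, D. Stubbs. Sketching earth-mover distance on graph metrics. \emph{APPROX}, 2013.
\bibitem{NS} A. Naor, G. Schechtman. Planar earthmover is not in $L_1$. \emph{SIAM J. Comput.} 37, 2007.
\bibitem{PSW} A. Padaki, K. Singal, E. Waingarten. A near-optimal space lower bound for Euclidean diameter estimation in dynamic streams. arXiv:2609.19089.
\bibitem{Peg25} M. Pegoraro. Persistence spheres: bi-continuous representations of persistence diagrams. arXiv:2509.16999.
\bibitem{Peg26} M. Pegoraro. Persistence spheres: a bi-continuous linear representation of measures for partial optimal transport. arXiv:2603.15384.
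\bibitem{RT} P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem{SZ} M. Saks, S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. \emph{J. Comput. Syst. Sci.} 58, 1999.
\bibitem{Tal} K. Talwar. Bypassing the embedding: algorithms for low dimensional metrics. \emph{STOC}, 2004.
\bibitem{ZJ} J. Zhang, P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.
\end{thebibliography}}

\appendix
\section{Proofs of the Results}\label{app:proofs}

\subsection{Two Scalar Lemmas}

Write $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ for the Bregman divergence of $f$. With $\varrho(y)=\sqrt{1+y^2}$, we have
\begin{equation}\label{eq:phi}
|\phi'|\le2\varrho^{q-1},\qquad p^{-1}\varrho^{q-2}\le\phi''\le2\varrho^{q-2}.
\end{equation}
For $a\ge1$ and $t\ge0$, put
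\[
H_a(t)=\min\{a^{q-2}t^2,t^q\}=t^2\max\{a,t\}^{q-2}.
\]
Then $H_a$ is increasing, $H_a(t)\le t^2$, and $H_a(t+t')\le4H_a(t)+4H_a(t')$.

Let $J=2^\lambda$ with $\lambda\ge1$. A \emph{dyadic pair} is a pair $(i,j)=(l2^e,(l+1)2^e)$ with $0\le i<j\le J$ and integers $l,e\ge0$. For $y=(y_0,\dots,y_J)$, let $S(y)^2=\sum(y_j-y_i)^2$, summed over all dyadic pairs.

\begin{lem}\label{lem:breg}
For real arguments:
\begin{enumerate}
\item[(a)] $D_\phi(u,v)\le16p\,D_\phi(v,u)$;
\item[(b)] $D_\phi(v+t,v)\le16H_{\varrho(v)}(|t|)$;
\item[(c)] $H_{\varrho(y_0)}(S(y))\le4p\sqrt\lambda\,\sum_{(i,j)\text{ dyadic}}D_\phi(y_j,y_i)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $W=\max\{\varrho(u),\varrho(v)\}$. We claim that
\begin{equation}\label{eq:two}
\tfrac1{2p}(u-v)^2W^{q-2}\le D_\phi(u,v)\le8(u-v)^2W^{q-2}.
\end{equation}
The lower bound follows from \eqref{eq:phi}. So does the upper bound when $|u-v|\le W/2$, since then $\varrho\ge W/2$ between $u$ and $v$. When $|u-v|>W/2$, use
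\[
D_\phi(u,v)\le|u-v|\,|\phi'(u)-\phi'(v)|\le4|u-v|W^{q-1}.
\]

Part (a) follows from \eqref{eq:two}. For (b), note that $W\ge\frac12\max\{\varrho(v),|t|\}$ when $u=v+t$. For (c), each $y_j-y_0$ is a sum of at most $\lambda$ dyadic increments. Hence $\varrho(y_j)\le2\sqrt\lambda\max\{\varrho(y_0),S(y)\}$ for all $j$, and we sum the lower bound in \eqref{eq:two}.
\end{proof}

\begin{lem}\label{lem:mart}
On a finite probability space, let $\G_{t,j}$, for $1\le t\le T$ and $0\le j\le J$, be $\sigma$-algebras that increase in $j$ and satisfy $\G_{t,J}=\G_{t+1,0}$. Suppose $\gamma=p\lambda/T\le1$. Let $y_0,\dots,y_J$ be random variables, with $y_0$ measurable for $\G_{1,0}$, and set
\[
y'=y_0+\frac1{2T}\sum_{t=1}^T\sum_{j=1}^J\E[y_j-y_{j-1}\mid\G_{t,j}].
\]
Then $\E[y'\mid\G_{1,0}]=\frac12\E[y_0+y_J\mid\G_{1,0}]$, and
\begin{align*}
\E\phi(y')&\le\tfrac12\E\phi(y_0)+\tfrac12\E\phi(y_J)+32\gamma\,\E H_{\varrho(y_0)}(S(y)),\\
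\E (y')^2&\le\tfrac12\E y_0^2+\tfrac12\E y_J^2+\gamma\,\E S(y)^2.
\end{align*}
\end{lem}

\begin{proof}
Let $\bar y=T^{-1}\sum_t\E[y_J\mid\G_{t,J}]$, and define $u$ by $y'=\frac12\bar y+\frac12(y_0-u)$. Define the operators
\[
P_l=\sum_{t=1}^T\big(\E[\,\cdot\mid\G_{t,l}]-\E[\,\cdot\mid\G_{t,l-1}]\big),\qquad 1\le l\le J.
\]
Then $u=T^{-1}\sum_{1\le j<l\le J}P_l(y_j-y_{j-1})$. In particular, $\E[u\mid\G_{1,0}]=0$.

For each $j<l$, exactly one dyadic block of $\{1,\dots,J\}$ has $j$ in its left half $I$ and $l$ in its right half $I^+$. Consequently
\[
u=\mathcal Tv:=\frac1T\sum_IP_{I^+}v_I,\qquad P_{I^+}=\sum_{l\in I^+}P_l,\qquad v_I=\sum_{j\in I}(y_j-y_{j-1}).
\]
Here $|v|:=(\sum_Iv_I^2)^{1/2}\le S(y)$.

Fix one of the $\lambda$ possible lengths of $I$. The corresponding sets $I^+$ are disjoint, so $\sum_I\pm P_{I^+}$ is a martingale transform for every choice of signs. Averaging over signs and using Proposition~\ref{prop:burk} gives
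\[
\Big\|\Big(\sum_I|P_{I^+}\varphi|^2\Big)^{1/2}\Big\|_\rho\le(\rho-1)\|\varphi\|_\rho\qquad(\rho\ge2).
\]
The operators $P_{I^+}$ are self-adjoint, and the exponent conjugate to $q$ is $p+1$. By duality and summation over lengths, $\mathcal T$ has norm at most $\gamma$ both from $L_2(\ell_2)$ to $L_2$ and from $L_q(\ell_2)$ to $L_q$.

Moreover, $\mathcal T$ commutes with multiplication by functions of $a=\varrho(y_0)$. Split $v=v'+v''$, where $v'=v\mathbf 1_{|v|\le a}$. Then
\[
\E H_a(|u|)\le4\E a^{q-2}|\mathcal Tv'|^2+4\E|\mathcal Tv''|^q\le4\gamma\,\E H_a(|v|).
\]
Since $u$ has conditional mean zero, Lemma~\ref{lem:breg}(b) gives
\[
\E\phi(y_0-u)\le\E\phi(y_0)+64\gamma\,\E H_a(S(y)).
\]
Likewise, $\E(y_0-u)^2\le\E y_0^2+\gamma^2\E S(y)^2$. Both inequalities of the lemma now follow from convexity, with Jensen's inequality applied to $\bar y$.
\end{proof}

\subsection{Proof of Theorem~\ref{teo:tree}}

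Give fields the Hilbert norm $\|x\|^2=\sum_Qm(Q)|x_Q|^2$, and take gradients with respect to it. Write $\|x\|_\infty$ for the largest absolute value of an entry. Write $F=\Phi+\langle g,\cdot\rangle+\frac\tau2\|\cdot\|^2$, let $x^*$ be its minimizer, and set $\gap(x)=F(x)-F(x^*)$.

The vector $\nabla\Phi(x)_Q$ depends only on the labels and values at $Q$, its parent and its children. By \eqref{eq:phi} and $q-1\le1/2$,
\begin{equation}\label{eq:grad}
\nabla\Phi\text{ is $L$-Lipschitz with }L=8N^4,\qquad
\|\nabla\Phi(x)\|_\infty\le N^C(M+\|x\|_\infty)^{1/2}.
\end{equation}
The equation $\tau x^*=-g-\nabla\Phi(x^*)$ then gives $\|x^*\|_\infty\le\Lambda/5$, where $\Lambda=N^{C_0}M$ and $C_0$ is a large absolute constant. Set
\[
r=\big\lceil\sqrt{\log N/\log\log N}\,\big\rceil,\quad \kappa=(2L)^{1/r},\quad \lambda=\lceil\log_2N\rceil,\quad T=\lceil C_1p^3\lambda^3\kappa\rceil,
\]
with $C_1$ another large absolute constant.

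\begin{prop}\label{prop:ind}
Let $0\le e\le r$ and $M\ge N$. For programs of size $(N,M)$ with $\tau=2L\kappa^{-e}$, a local procedure of depth $K_e(M)$ and breadth $s_e(M)$ outputs at each node $Q$ a vector $x_Q$, so that
\[
\|x\|_\infty\le\Lambda,\qquad \E\|x-x^*\|^2\le M^{-2}.
\]
One can take $K_0(M)\le C\log M$, $s_0(M)=1$, and
\begin{equation}\label{eq:rec}
K_e(M)\le C\log M\,\big(K_{e-1}(N^CM)+T\big),\qquad s_e(M)\le M^Cs_{e-1}(N^CM).
\end{equation}
\end{prop}

\begin{proof}
For $e=0$, the map $x\mapsto-(g+\nabla\Phi(x))/\tau$ contracts by a factor $1/2$. Iterate it $C\log M$ times from zero, and clip the entries to $[-\Lambda,\Lambda]$. Now let $e\ge1$.

\medskip\noindent\emph{Step 0: reduction to a random program.}
Round the entries of $c_Q,g_Q$ towards zero with mesh $N^{-C}M^{-1}$. By strong convexity, this moves $x^*$ by at most $1/(2M)$. Only finitely many programs remain, and it suffices to achieve mean squared error $1/(4M^2)$ for each.

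Consider the procedure of the allowed depth and breadth whose records keep everything they have seen. Every procedure is an output rule applied to these finitely many records. The rules with values in $[-\Lambda,\Lambda]^k$ form a compact convex set, on which the mean squared error is convex and continuous. By the minimax theorem, we may assume that the program is drawn from a known distribution. From now on, expectations include this draw.

Let $\delta=N^{-C_2}M^{-1}$, with $C_2$ chosen below. Suppose a field $x^0$ with $\|x^0\|_\infty\le\Lambda$ has been computed. We will compute a field $x'$ with $\|x'\|_\infty\le\Lambda$ and
\begin{equation}\label{eq:contract}
\E\gap(x')\le\tfrac34\E\gap(x^0)+N^C\delta^2,
\end{equation}
where $C$ does not depend on $C_2$. This will take $K_{e-1}(M')+T+2$ steps, with $M'=N^{O(1)}M$. Starting from zero and repeating $O(\log M)$ times gives $\E\gap\le1/(8M^2)$ when $C_2$ is large. By strong convexity, this proves the proposition.

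\medskip\noindent\emph{Step 1: a continuation rule.}
Define
\[
\Psi(x)=D_\Phi(x,x^0)+\frac{\kappa\tau}2\|x-x^0\|^2 .
\]
Up to a constant, this is a tree program with parameter $\kappa\tau$ and linear term $-\nabla\Phi(x^0)-\kappa\tau x^0$. That term is computed in one step. Note that
\begin{equation}\label{eq:comp}
D_F\le D_\Psi,\qquad \Psi\le\kappa D_F(\,\cdot\,,x^0).
\end{equation}

Let $\Gamma=\delta\mathbb Z^k\cap[-2\Lambda,2\Lambda]^k$. For $Q\ne o$ and $u\in\Gamma$, let $y$ minimize the terms of $\Psi$ on the subtree of $Q$ when the value at $Q^-$ is $u$. Put $\alpha_Q(u)=y_Q$. On that subtree,
\[
\kappa\tau(y-x^0)=\nabla\Phi(x^0)-\nabla\Phi(y).
\]
By \eqref{eq:grad}, the largest absolute entry $\eta$ of $y-x^0$ there satisfies $\eta\le N^C(\Lambda+\eta)^{1/2}$. Thus $\eta\le\Lambda/(8N)$ when $C_0$ is large.

Absorbing $A_Qu$ into $c_Q$ makes this a program of size $(N,M')$, where we choose $M'=N^{O(1)}M\ge1/\delta$. Run the procedure for $e-1$ on it, for all $Q$ and $u$ at once. These runs can share their paths, whose laws do not depend on $Q$ or $u$. Each run finds $\alpha_Q(u)$ within $2\delta$ with probability at least $3/4$.

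Perform $C(\log|\Gamma|+\log M')$ independent repetitions in parallel and take coordinatewise medians. Clip the results to within $\Lambda/(8N)$ of $x^0_Q$, and round them to $\Gamma$. By a union bound over $u$, each node $Q\neq o$ now holds a map $\hat\alpha_Q:\Gamma\to\Gamma$ with
\begin{equation}\label{eq:policy}
|\hat\alpha_Q(u)-x_Q^0|_\infty\le\frac{\Lambda}{4N},\qquad
\E\max_{u\in\Gamma}|\hat\alpha_Q(u)-\alpha_Q(u)|^2\le N^C\delta^2.
\end{equation}
The second bound holds conditionally on the program and on $x^0$.

\medskip\noindent\emph{Step 2: continuing the unknown minimizer.}
Let $z$ be $x^*$ rounded to $\Gamma$, so that $\|z\|_\infty\le\Lambda/4$. By smoothness, $\gap(z)+\|\nabla F(z)\|^2\le N^C\delta^2$. Moreover,
\[
D_F(x^0,z)\le\gap(x^0)+\|\nabla F(z)\|^2+\tfrac14\|x^0-z\|^2,
\]
and the last term is at most $\frac12D_F(x^0,z)$. Lemma~\ref{lem:breg}(a) and \eqref{eq:comp} give
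\[
\Psi(z)\le32p\kappa\gap(x^0)+N^C\delta^2.
\]

For $0\le j\le J=2^\lambda$, let $x^{(j)}$ minimize $\Psi$ among the fields that equal $z$ on levels at most $j$. Then $x^{(0)}=x^0$, and $x^{(j)}=z$ for $j\ge h$. For $i<j$, the difference $x^{(j)}-x^{(i)}$ vanishes on levels at most $i$, while $\nabla\Psi(x^{(i)})$ vanishes on all other levels. Hence
\[
D_\Psi(x^{(j)},x^{(i)})=\Psi(x^{(j)})-\Psi(x^{(i)}).
\]
These terms telescope over the dyadic pairs of each length, so
\begin{equation}\label{eq:pyth}
\sum_{(i,j)\text{ dyadic}}D_F(x^{(j)},x^{(i)})\le(\lambda+1)\Psi(z)\le64p\lambda\kappa\gap(x^0)+N^C\delta^2 .
\end{equation}

Let $\hat x^{(0)}=x^0$. For $j\ge1$, let $\hat x^{(j)}$ equal $z$ on levels at most $j$, and continue it by $\hat x^{(j)}_Q=\hat\alpha_Q(\hat x^{(j)}_{Q^-})$. We claim that
\begin{equation}\label{eq:hybrid}
\E\|\hat x^{(j)}-x^{(j)}\|^2\le N^C\delta^2 .
\end{equation}
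Only $1\le j<h$ needs proof. For $j\le i\le h$, let $y^i$ minimize $\Psi$ among the fields that equal $\hat x^{(j)}$ on levels at most $i$. Thus $y^j=x^{(j)}$ and $y^h=\hat x^{(j)}$.

The difference $v=y^{i+1}-y^i$ vanishes on levels at most $i$, and both gradients vanish on levels greater than $i+1$. Let $v'$ be the restriction of $v$ to level $i+1$. Then
\[
\|v\|^2\le\langle\nabla\Psi(y^{i+1})-\nabla\Psi(y^i),v'\rangle\le3L\|v\|\,\|v'\| .
\]
Each vector $v'_Q$ on that level has the form $\hat\alpha_Q(u)-\alpha_Q(u)$. Summing over $i$ and using \eqref{eq:policy} proves \eqref{eq:hybrid}.

Define $\Theta_Q=(z_{Q^-},z_Q)\in\Gamma^2$. The increment $\hat x^{(j)}-\hat x^{(j-1)}$ vanishes on levels less than $j$. If $Q$ is on level $j$ and $R\preceq Q$, its value at $R$ has the form
\begin{equation}\label{eq:incr}
\hat x_R^{(j)}-\hat x_R^{(j-1)}=e_{Q,R}(\Theta_Q).
\end{equation}
The function $e_{Q,R}$ is determined by the current records on the path from $Q$ to $R$. Only its argument is unknown to the procedure.

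\medskip\noindent\emph{Step 3: sampling.}
Let $\ell^0(Q)$ be the current record of $Q$, which includes its name, its label, $x_Q^0$ and $\hat\alpha_Q$. We perform $T$ further steps. For $Q$ on level $j$, the record $\ell^t(Q)$ consists of $\ell^{t-1}(Q)$ and the records $\ell^{t-1}$ along $s_{t,j}$ new random paths from $Q$.

For the analysis, draw one more random path $Q_1,\dots,Q_h$ from the root, independently of everything else given the program. Define
\[
\mathcal V_{t,j}=\sigma\big(\ell^t(Q_i):i\le j\big),\qquad
\G_{t,j}=\mathcal V_{t,j}\vee\sigma\big(\ell^{t-1}(Q_i):j<i\le h\big)
\]
for $0\le j\le h$, and put $\G_{t,j}=\G_{t,h}$ for $j>h$. This is a filtration as in Lemma~\ref{lem:mart}. We claim that, for any $s$, the integers $0\le s_{t,j}<s$ can be chosen so that
\begin{equation}\label{eq:pin}
\E\sum_{\theta}\big|\Pr[\Theta_{Q_j}=\theta\mid\G_{t,j}]-\Pr[\Theta_{Q_j}=\theta\mid\mathcal V_{t,j}]\big|\le2\sqrt{s^{-1}\log|\Gamma|}.
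\end{equation}

Choose them in the lexicographic order of $(t,j)$. Let $Z$ consist of $\ell^t(Q_1),\dots,\ell^t(Q_{j-1})$ and $\ell^{t-1}(Q_j)$. Let $Y_1,\dots,Y_s$ be the lists of records $\ell^{t-1}$ along $s$ new paths from $Q_j$. The chain rule for mutual information gives
\[
\sum_{l=0}^{s-1}I(\Theta_{Q_j};Y_{l+1}\mid Z,Y_1,\dots,Y_l)\le2\log|\Gamma| .
\]
Let $s_{t,j}$ be the index $l$ of a smallest term. Now condition on the program, the earlier steps and $Z$. The records $\ell^{t-1}$ along $Q_j,\dots,Q_h$ are then another independent copy of $Y_1$, so they may replace $Y_{l+1}$ in that term. Pinsker's inequality gives \eqref{eq:pin}.

\medskip\noindent\emph{Step 4: the update.}
In one more step, a node $Q_i$ with ancestors $Q_1,\dots,Q_{i-1}$ outputs
\begin{equation}\label{eq:update}
x'_{Q_i}=x^0_{Q_i}+\frac1{2T}\sum_{t=1}^T\sum_{j=1}^i\sum_\theta\Pr[\Theta_{Q_j}=\theta\mid\mathcal V_{t,j}]\;e_{Q_j,Q_i}(\theta).
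\end{equation}
The distribution of the program is known, so these probabilities are fixed functions of the records that $Q_i$ can read.

By \eqref{eq:policy}, the vectors $e_{Q_j,Q_i}(\theta)$ with $j<i$ have entries of size at most $\Lambda/(2N)$. For $\theta$ of positive probability, $x^0_{Q_i}+e_{Q_i,Q_i}(\theta)$ has entries of size at most $\Lambda/4+\Lambda/(4N)$. Thus $\|2x'-x^0\|_\infty\le\Lambda$, and so $\|x'\|_\infty\le\Lambda$.

Let $f$ be the sum of the brackets in \eqref{eq:F} along $Q_1,\dots,Q_h$. Then $F(x)$ is the average of $f(x_{Q_1},\dots,x_{Q_h})$ over this path. Define $X'=(X'_i)_{i\le h}$ by \eqref{eq:update} with $\G_{t,j}$ in place of $\mathcal V_{t,j}$. The same argument bounds its entries by $\Lambda$, and $f$ is $N^C\Lambda$-Lipschitz on that cube. Taking $s=M^{O(1)}$ in \eqref{eq:pin} therefore gives
\[
\E F(x')\le\E f(X')+\delta^2.
\]

The functions $e_{Q_j,Q_i}$ are $\G_{1,0}$-measurable. By \eqref{eq:incr},
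\[
X'_i=x^0_{Q_i}+\frac1{2T}\sum_{t=1}^T\sum_{j=1}^J\E\big[\hat x^{(j)}_{Q_i}-\hat x^{(j-1)}_{Q_i}\bigm|\G_{t,j}\big].
\]
The coefficients of $f$ are also $\G_{1,0}$-measurable. So Lemma~\ref{lem:mart} applies to every affine argument of $\phi$ in $f$, and to every coordinate, with $y_j$ its value at $\hat x^{(j)}$. Summing over the terms of $f$, we obtain
\[
\E f(X')\le\tfrac12\E F(x^0)+\tfrac12\E F(z)
+\frac{p\lambda}T\,\E\Big[32\sum_{\text{arguments}}H_{\varrho(y_0)}(S(y))+\frac\tau2\sum_{\text{coordinates}}S(y)^2\Big].
\]
In the last bracket, replace $\hat x^{(j)}$ by $x^{(j)}$. By \eqref{eq:hybrid} and $H_a(t+t')\le4H_a(t)+4t'^2$, this costs a factor $4$ and an additive term $N^C\delta^2$. By Lemma~\ref{lem:breg}(c), the new bracket has expectation at most $Cp\sqrt\lambda$ times the expectation of the left side of \eqref{eq:pyth}. Hence
\[
\E\gap(x')\le\Big(\frac12+\frac{Cp^3\lambda^{5/2}\kappa}{T}\Big)\E\gap(x^0)+N^C\delta^2 .
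\]
For large $C_1$ this is \eqref{eq:contract}.
\end{proof}

We now finish the proof of Theorem~\ref{teo:tree}. Apply Proposition~\ref{prop:ind} with $e=r$, so that $\tau=1$, and with $M=N^C$. Every value of $M$ in the recursion \eqref{eq:rec} is at most $N^{Cr}$. Thus
\[
K_r\le(Cr\log N)^{r+1}T\le p^3\mathsf D(N),\qquad \log s_r\le Cr^2\log N.
\]
By smoothness and Markov's inequality, $\gap(x)\le1/2$ with probability at least $0.995$. In a last step, the root averages $f$ over $N^C$ random paths. Since $|f|\le N^{C}$, Chebyshev's inequality shows that the average is within $1/2$ of $F(x)$ with probability at least $0.995$.

It remains to count labels. Write $K$ and $s$ for the final depth and breadth. Let $\mathcal N_0=\{o\}$. Obtain $\mathcal N_{i+1}$ from $\mathcal N_i$ by adding the children of its nodes, and all nodes on the $Ks$ paths drawn by each of them. These sets are closed under taking ancestors, so the output depends only on the labels in $\mathcal N_K$. We call these nodes \emph{visited}. There are at most $(1+N+Ksh)^K\le\exp(p^3\mathsf D(N))$ of them, after enlarging the constant in $\mathsf D$. To draw the visited nodes of a level, we need $\pi$ only at the visited nodes of earlier levels. \qed

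\subsection{Proof of Theorem~\ref{teo:graph}}

It suffices to obtain accuracy $C\eps$. Take the decomposition of Proposition~\ref{prop:bod}. Add one fixed vertex $a_0$ to all bags, and repeat bags so that all leaves are on level $h=O(\log n)$. Let $b=3w+4$ bound the size of the bags, and put $N_0=bh/\eps$. Let $S_Q=V_Q\cap V_{Q^-}$ for $Q\ne o$, and $S_o=\{a_0\}$.

\medskip\noindent\emph{Step 1: a preliminary routing.}
A \emph{routing} of $\mu$ is a family $t_Q\in\F(V_Q)$ with $\sum_Qt_Q=\mu$. Its cost is $\sum_Q\|t_Q\|$. Every edge lies in a bag, so the least cost is $\|\mu\|$.

Write $t_{\downarrow Q}=\sum_{R\preceq Q}t_R$. For two routings $t$ and $\nu$, the measure $v_Q=t_{\downarrow Q}-\nu_{\downarrow Q}$ is supported on the bags inside the subtree of $Q$, and also on the bags outside it. It therefore lies in $\F(S_Q)$. So, for a fixed routing $\nu$, the routings are exactly the families
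\begin{equation}\label{eq:routing}
t_Q=\nu_Q+v_Q-\sum_{R:\,R^-=Q}v_R,\qquad v_Q\in\F(S_Q).
\end{equation}

Obtain a routing $\mu_Q$ by assigning each term $\mu(a)(\delta_a-\delta_{a_0})$ to a fixed bag containing $a$. Let $P_Q$ be a projection of $\F(V)$ onto $\F(S_Q)$ of norm at most $b$. Let $\nu$ be the routing with $\nu_{\downarrow Q}=(1-P_Q)\mu_{\downarrow Q}$. It is linear in $\mu$. For an optimal routing $t$ we also have $\nu_{\downarrow Q}=(1-P_Q)t_{\downarrow Q}$. Therefore
\[
\sum_Q\|\nu_Q\|\le2\sum_Q\|\nu_{\downarrow Q}\|\le2(b+1)h\|\mu\| .
\]
Identify $\nu_Q$ with its coordinates in an Auerbach basis of $\F(V_Q)$, and set $W(Q)=\sum_{R\preceq Q}|\nu_R|_1$. Then $W(Q)$ is the $\ell_1$ norm of a linear image of $\mu$, and
\begin{equation}\label{eq:W}
\sum_{R\preceq Q}\|\nu_R\|\le W(Q),\qquad \|\mu\|\le W(o)\le N_0^C\|\mu\| .
\end{equation}

\medskip\noindent\emph{Step 2: truncation.}
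We claim that some routing \eqref{eq:routing} has cost at most $(1+2\eps)\|\mu\|$ and satisfies
\begin{equation}\label{eq:trunc}
\|v_Q\|\le2W(Q)/\eps,\qquad\|t_Q\|\le5W(Q)/\eps\qquad\text{for all }Q.
\end{equation}
Start from an optimal routing, and let $U(Q)=\sum_{R\preceq Q}\|t_R\|$. Then $\|v_Q\|\le U(Q)+W(Q)$. For each topmost $Q$ with $W(Q)<\eps U(Q)$, set $v$ to zero on the subtree of $Q$. The cost of that subtree becomes at most $W(Q)$, and the cost at $Q^-$ rises by at most $U(Q)+W(Q)$. The net increase is at most $2W(Q)\le2\eps U(Q)$, and these subtrees are disjoint. The first bound in \eqref{eq:trunc} now holds, and it implies the second.

\medskip\noindent\emph{Step 3: transition probabilities.}
We construct masses $\omega(Q)=\omega(o)m(Q)$ with $\omega(Q)\ge(2-j/h)W(Q)$ on level $j$. Proposition~\ref{prop:l1} provides $\omega(o)\in[2W(o),4W(o)]$ with probability at least $0.99$. If $\omega(o)=0$, we output zero.

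Let $\theta=1/(100h)$, and let $Q$ be on level $j<h$. Suppose we have estimates $\xi_R$ of $W(R)/\omega(Q)$, with error at most $\theta$, for the children $R$ of $Q$. Let $\pi_Q(R)$ be the least positive multiple of $\theta$ that is at least $(2-\frac{j+1}h)(\xi_R+\theta)$. These numbers sum to at most $1-\frac1{2h}+10\theta<1$, and we give the remainder to the first child. This preserves the required inequality. In particular, $\omega\ge W$ and $\pi\ge\theta$ everywhere, and $\pi$ takes values in a fixed finite set.

\medskip\noindent\emph{Step 4: the tree program.}
Let $\partial_Q$ send a vector $y$, indexed by the pairs in $V_Q$, to the measure it represents in \eqref{eq:norm}. Lifting an Auerbach basis gives a linear right inverse $\mathsf R_Q:\F(V_Q)\to\ell_1$ of norm at most $b$. Then
\[
\|t_Q\|=\min_{\zeta_Q\in\ker\partial_Q}|\mathsf R_Qt_Q+\zeta_Q|_1,
\]
and a minimizer satisfies $|\zeta_Q|_1\le(b+1)\|t_Q\|$.

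Let $x_Q$ list the Auerbach coordinates of $\zeta_Q$, and those of $v_R$ for the children $R$ of $Q$, all divided by $\omega(Q)$. Pad with zeros to a common dimension $k\le Cb^2$. By \eqref{eq:routing},
\[
y_Q(x):=\frac{\mathsf R_Qt_Q+\zeta_Q}{\omega(Q)}=A'_Qx_{Q^-}+B'_Qx_Q+\mathsf R_Q\frac{\nu_Q}{\omega(Q)}.
\]
All coefficients here are at most $b/\theta$ in absolute value. The matrices $A'_Q,B'_Q$ depend only on the graph and on $\pi$. The function $\omega(o)\sum_Qm(Q)|y_Q(x)|_1$ is always at least $\|\mu\|$. By Step 2, it is at most $(1+2\eps)\|\mu\|$ at some $x$ with $\|x\|_\infty,\|y(x)\|_\infty\le N_0^C$.

Let $\sigma$ be a large fixed power of $N_0$, let $p=C\eps^{-1}\log\sigma$, and define
\[
F(x)=\sum_Qm(Q)\Big[\sum_i\phi\big(\sigma y_Q(x)_i\big)+\tfrac12|x_Q|^2\Big].
\]
We have $|y|\le\phi(y)$ for all $y$, and $\phi(y)\le(1+\eps)(1+|y|)$ for $|y|\le\sigma^2$. Hence
\[
\|\mu\|\le\frac{\omega(o)}{\sigma}\min F\le(1+C\eps)\|\mu\|+\frac{N_0^C}{\sigma}\,\omega(o),
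\]
where $C$ does not depend on $\sigma$. By \eqref{eq:W}, an estimate of $\min F$ with additive error $1$ gives $\|\mu\|$ with relative error $C\eps$. This remains true if the coordinates of each $\nu_Q/\omega(Q)$ are perturbed by at most $1/\sigma$.

Theorem~\ref{teo:tree} applies with $N=N_0^C$. Let $K$ and $s$ be the depth and breadth it provides. After enlarging the constant in $\mathsf D$, the quantities $K\log N$, $\log s$ and the logarithm of the number of visited nodes are all at most $D$.

\medskip\noindent\emph{Proof of (i).}
Attach to every node $R$ an estimator of $W(R)$ from Proposition~\ref{prop:l1}, with relative error $\theta$ and failure probability $2^{-h}/100$. With probability at least $0.99$, all of them are accurate. Through Step 3 they define a tree program, independently of the random choices of the local procedure.

In round $j$, for each visited node $Q$ on level $j$, query the coordinates of $\nu_Q$ and the estimators at $Q$ and its children. This gives the label of $Q$ from $N_0^C$ features. The total is at most $\exp(CD)$ features in $h$ rounds, and the constant is absorbed in $\mathsf D$.

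\medskip\noindent\emph{Proof of (ii).}
This time, define the program from the true numbers $W(R)/\omega(Q)$ and the true coordinates of $\nu_Q/\omega(Q)$. Round each of them to its own independently shifted grid of mesh $1/\sigma\le\theta$. We will recover these rounded values exactly at every node where they are needed.

Let $\beta=\lceil\sqrt h\rceil$, and mark the levels $1,1+\beta,1+2\beta,\dots$. The \emph{type} of a path drawn by the procedure consists of its starting level, its step and its index. There are $s_1=hKs$ types. For each marked node $R\ne o$ and each type $\iota$, draw an independent standard exponential variable $E_{R,\iota}$.

From a marked node $Q$, let a path of type $\iota$ go to the descendant $R$ on the next marked level that maximizes $m(R)/(m(Q)E_{R,\iota})$. Before its first marked level and after the last one, a path uses separate randomness. Paths of the same type lie in disjoint subtrees. So the paths are independent and have the correct laws. Each of the maxima is the reciprocal of a standard exponential variable. With probability at least $0.99$, they are therefore all at least $1/\log(100s_12^h)$.

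Define weights that do not depend on $\mu$:
\[
u_R=\Big\lceil\min\big\{\theta^{-\beta},\ \max_\iota E_{R,\iota}^{-1}\big\}\Big\rceil,\qquad
\Pi_Q=\prod_{R\succeq Q,\ R\ne o\text{ marked}}u_R .
\]
We have $\E u_R\le1+s_1(1+\beta\log\theta^{-1})$. By Markov's inequality, with probability at least $0.99$,
\begin{equation}\label{eq:total}
Z:=\sum_Q\Pi_QW(Q)\le e^{C\beta D}\omega(o).
\end{equation}

Call a node \emph{needed} if it is visited or lies at most $\beta$ levels below a visited node. The labels of the needed nodes suffice to run the procedure with these paths. The route from $o$ to a visited node consists of at most $K$ pieces, each an edge or an initial part of a drawn path. So the route to a needed node crosses all but $CK$ of its blocks of $\beta$ levels by attaining one of the maxima above. Such a block multiplies $\Pi\, m$ by at least $1/\log(100s_12^h)$. Any other block multiplies it by at least $\theta^\beta$. Thus
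\begin{equation}\label{eq:visible}
\Pi_Q\,\omega(Q)\ge e^{-C\beta D}\omega(o)\qquad\text{for every needed }Q.
\end{equation}

We now describe the features. Let $\gamma=e^{-C_3\beta D}$, and hash the nodes uniformly into $\lceil100/\gamma\rceil$ buckets. For each bucket, measure the sum of the coordinate vectors $\Pi_Q\nu_Q$ of its nodes, padded to length $b$. Also apply Proposition~\ref{prop:l1}, with relative error $\gamma$ and failure probability $0.01$, to the concatenation of their vectors $\Pi_Q(\nu_R)_{R\preceq Q}$.

For a given $Q$, the other nodes in its bucket contribute at most $\gamma Z$ with probability at least $0.99$. Take medians over $O(h)$ independent repetitions. With probability at least $0.99$, we obtain $\Pi_QW(Q)$ and the coordinates of $\Pi_Q\nu_Q$ within $3\gamma Z$, for all $Q$. Together with those for $\omega(o)$, these are $e^{O(\beta D)}$ non-adaptive features.

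The weights $\Pi$ do not decrease down the tree. By \eqref{eq:total} and \eqref{eq:visible}, once $\omega(Q)$ is known at a needed node, each number to be rounded there is known within $\eta=\gamma e^{C\beta D}$, where $C$ does not depend on $C_3$. Given the grid shifts, these numbers and the probability that $Q$ is needed depend only on the shifts at strict ancestors of $Q$. There are at most $2^{\beta+1}e^D$ needed nodes. So the probability that some number at a needed node lies within $\eta$ of a rounding boundary is at most
\[
2^{\beta+1}e^D(b+2)\cdot2\eta\sigma.
\]
This is below $0.01$ for large $C_3$. Outside the exceptional events, the decoder reproduces all needed labels by induction from the root, and hence reproduces the output of the procedure. The total failure probability is below $0.1$. \qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
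Apply Proposition~\ref{prop:embed} with accuracy $\eps/100$. The transport norm in $G$ satisfies $\|\mu\|_G\ge\|\mu\|$. Reusing an optimal plan gives $\E\|\mu\|_G\le(1+\eps/100)\|\mu\|$. So $\|\mu\|_G\le(1+\eps)\|\mu\|$ with probability at least $0.99$. Now apply Theorem~\ref{teo:graph} to $G$, where $D=(\log n)^{o(1)}$, and rescale $\eps$.

For PDs, first embed the doubling metric $(X_n,\|\cdot\|_\infty)$. Then add the vertex $\Delta$, joined to each $a\in X_n$ by an edge of length $d(a,\Delta)$. This raises the treewidth by at most one. The new graph metric dominates $d$ on $X_n\cup\{\Delta\}$ and has expectation at most $(1+\eps/100)d$. The same argument applies, and \eqref{eq:W1} concludes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:comm}]
The parties simulate the adaptive scheme by exchanging the features of their own diagrams. We only need to control precision. The coordinates of $\nu_Q$ are linear forms in the multiplicities, with coefficients of size $n^{O(1)}$. Round these coefficients with mesh $n^{-C}$.

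There are $n^{O(1)}$ coordinates, and the total variation of $\mu$ is at most $4\|\mu\|$, because nonzero distances are at least $1/2$. So the rounded family is a routing of a measure within $\eps\|\mu\|$ of $\mu$, and it still satisfies \eqref{eq:W} for that measure. The proof of Theorem~\ref{teo:graph}(i) uses nothing else about $\nu$. After scaling, all measured vectors have integer entries of size $n^{O(1)}$. For such vectors, the estimator of Proposition~\ref{prop:l1} needs $O(\log n)$ bits per feature \cite{Ind06}.
\end{proof}

\end{document}
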